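# Free the Weights: Sampled Tokens Match Every Synthetic KV Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

KV-cache eviction keeps original tokens under forced softmax weights, while compaction methods may reweight tokens or train new keys and values. We determine what each freedom is worth on every attention head with Gaussian queries, when head dimension and logit variance are $O(\log N)$ and the error is polynomially small in the context length $N$. Under forced weights, the optimal budget exponent is the entropy rate of the attended token, and keeping the largest mean masses attains it. One free weight per token lowers the exponent to the information rate between the query and the attended token, and sampling by mean mass attains it. Our main theorem is that free keys and values lower it no further, even for a cache that only has to reproduce the softmax normalizer. We also prove, in every dimension, that keys and weights that match the normalizer accurately can reproduce the attention output for all values.

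## 1 Introduction

A compressed KV cache can have three levels of freedom. Eviction keeps some tokens and renormalizes, so its weights are *forced* [1–4]. A *reweighted* cache adds one scalar bias per kept token [5]. A *synthetic* cache may contain any keys and values, obtained by merging, regression or training [5, 6]. Shi and Gu [1] measured the ceiling of the first class for a single known query, where the best subset they found closes a median 2 to 5% of the error left by the largest weights. They also found that forcing the weights costs more as the budget grows. We ask for the ceiling of all three classes when one cache must serve unknown future queries.

The synthetic class is the hard one. Its keys range over all of $\mathbb R^d$, so it cannot be enumerated, and they need not lie near any original key. The known lower bounds concern specially constructed caches [7–10]. They leave open that training could beat every selection of original tokens by a polynomial factor on a given head.

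We rule this out for Gaussian queries, the model used by ExpectedAttention [4]. If any $s$ tokens reproduce a head's softmax normalizer to polynomial accuracy, then $sN^{o(1)}$ original tokens, sampled by mean mass and reweighted, reproduce both its normalizer and its output (§2). This holds for all keys of logit variance $O(\log N)$ in dimension $N^{o(1)}$, and it can fail in polynomial dimension. In dimension $O(\log N)$ it gives the exact budget exponent of all three classes (§3).

Our main contribution is this head-by-head lower bound, since the sampling rule that meets it is classical (App. B). It shows that, in the exponent, the whole advantage of a synthetic cache over eviction comes from freeing the weights.

## 2 Operator and Frozen-Head Bounds

Throughout, $c$ and $C$ are positive absolute constants and $\gamma=N(0,I_d)$. We take $q\sim\gamma$. This covers every Gaussian query law, because its mean can be absorbed into the weights and its covariance into the keys.

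**Definition 2.1 (Terminology).** A *head* has keys $k_j\in\mathbb R^d$, weights $w_j>0$ and Euclidean values $\|v_j\|\le1$, for $j\in[N]$. Its *total mass*, *masses* and *dense output* are
$$Z(q)=\sum_j w_je^{\langle q,k_j\rangle},\qquad p_j(q)=\frac{w_je^{\langle q,k_j\rangle}}{Z(q)},\qquad \mu(q)=\sum_jp_j(q)v_j .$$
Its *logit variance* is $L=\max_j\|k_j\|^2$, and the *mean mass* of token $j$ is $a_j=\mathbb E\,p_j(q)$. The *attended token* $J$ is drawn from $p(q)$, and its *information* is
$$\iota=\log\big(p_J(q)/a_J\big).$$
A *synthetic* cache of size $s$ has $s$ arbitrary keys, positive weights and values, which define $\tilde Z,\tilde p,\tilde\mu$. It is *reweighted* if its key-value pairs are original, and *forced* if it is a subset of the head with the weights unchanged. Its errors are
$$\mathrm{em}=\mathbb E\,\frac{|Z-\tilde Z|}{Z+\tilde Z},\qquad \mathrm{eo}=\mathbb E\|\mu-\tilde\mu\|,\qquad \mathrm{err}=\mathrm{em}+\mathrm{eo}.$$

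The mass error matters because the question and the generated tokens are appended after compression and compete with the cache for attention [5]. *Mass sampling* with budget $M$ draws $M$ tokens independently from $a$ and gives each draw of token $j$ the weight $w_j/(Ma_j)$. It never reads the values.

**Lemma 2.2.**

1. Let $e(q)$ be the supremum of the output difference between the two caches, over all sets of tokens with values in the unit ball that are appended to both. Then $\mathrm{err}/3\le\mathbb E\,e(q)\le2\,\mathrm{err}$.
2. A forced cache with kept set $A$ has $\frac12\sum_{j\notin A}a_j\le\mathrm{err}\le3\sum_{j\notin A}a_j$.
3. For every $s>0$, mass sampling has expected error at most $6\Pr[\iota>\log s]+3\sqrt{s/M}$.

These estimates are standard (App. A.1). By the second, keeping the largest mean masses is within a factor $6$ of the best forced cache. Our main theorem is a converse to the third.

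**Theorem 2.3 (Synthetic ceiling).** Let $n\ge\max\{1,L,\log s\}$, let $0<\eta\le1$, and set
$$\delta=\exp\Big(-\frac{c\,\eta^5n}{\log(2+d/n)}\Big).$$
If some synthetic cache of size $s$ has $\mathrm{em}\le e^{-\eta n}$, then
$$\Pr[\iota>\log s+\eta n]\le C\delta .$$
Hence mass sampling with budget $\lceil se^{2\eta n}\rceil$ has expected error at most $C\delta$, for every choice of values.

To obtain the statement in §1, take $n=\Theta(\log N)$ and let $\eta\to0$ slowly. Then $\delta\to0$ whenever $d=N^{o(1)}$. The hypothesis concerns only the scalar function $Z$, while the conclusion concerns all values. The same phenomenon holds for the synthetic keys themselves, with no increase in size.

**Theorem 2.4 (Mass determines output).** Suppose that $s$ keys and weights have $\mathrm{em}\le e^{-\ell}$ with $\ell>0$. For every choice of the head's values, these keys and weights admit values such that
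$$\mathrm{eo}\le C\exp\Big(-\frac{c\,\ell}{\sqrt{L+\log s+\ell}}\Big).$$

The bound does not depend on $N$, on $d$ or on the value dimension. For $L=O(\log N)$ and $s\le N$, it tends to zero once $\mathrm{em}\le\exp(-\omega(\sqrt{\log N}))$.

**Mechanism.** We pool the two caches and draw an attended token. If the total masses agree, the query does not reveal which cache the token came from. We show that a weak noisy observation of its key does not reveal this either (App. A.3).

That observation suffices to run, for a short time, the Langevin diffusion that preserves the law of the query given the key. The correlations of this diffusion are holomorphic in time, so their agreement extends to long times (App. A.4). The diffusion mixes quickly because the log-normalizer is convex. Its long-time correlations determine which outputs a cache can express (App. A.5) and how much information its tokens carry (App. A.6). Finally, one token out of $s$ carries at most $\log s$ nats.

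## 3 Budgets

**Three classes.** Consider a sequence of heads with $N\to\infty$. A quantity is *polynomially small* if it is at most $N^{-b}$ for some $b>0$ and all large $N$. The *budget exponent* of a class is the infimum of the $R$ for which it contains caches of size at most $N^R$ with polynomially small error. Define the entropy and information rates
$$H=\inf\{R:\Pr[\log(1/a_J)>R\log N]\text{ is polynomially small}\},$$
$$I=\inf\{R:\Pr[\iota>R\log N]\text{ is polynomially small}\}.$$

**Corollary 3.1.** For every sequence of heads with $d,L=O(\log N)$, the budget exponents are as follows.

| Class | Exponent | Attained by |
|---|---|---|
| forced | $H$ | largest mean masses |
| reweighted | $I$ | mass sampling |
| synthetic | $I$ | mass sampling |
| synthetic, charged only for $\mathrm{em}$ | $I$ | mass sampling |

Both rates are functions of the dense attention weights alone. Thus the ceiling for all synthetic caches can be read from attention rows, without searching over caches.

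**Penalty.** The two variables that define $H$ and $I$ differ by $\log(1/p_J(q))$, whose mean is the entropy of an attention row. Forced weights are therefore costly on flat heads, which agrees with the penalty measured in [1]. The exponents can be $H=1$ and $I$ arbitrarily close to $0$ (Ex. A.6).

**Fitted caches.** One variant of Attention Matching [5] chooses keys and biases to fit the total mass alone, and only then fits the values. Theorem 2.4 shows that an accurate first stage always leaves a good solution for the second. Finding it is a convex problem, since $\mathrm{eo}$ is convex in the values.

**Query groups.** Suppose that $G$ query heads share a cache, so that the query law is an equal mixture of $G$ Gaussians. Each component has mass error at most $G\cdot\mathrm{em}$ and mean masses at most $Ga_j$. Applying Theorem 2.3 to each component extends Corollary 3.1 to $G=N^{o(1)}$.

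**Limitations.** The results concern single-head attention error under Gaussian queries, and they compare budgets at the level of exponents. They do not bound caches that preserve a downstream loss while changing the head's attention (App. C).

## A Proofs

We use four classical facts. In the first three, $\nu=f\gamma$ is a probability measure with $\log f$ smooth, concave and Lipschitz, and $g$ is an independent standard Gaussian vector.

- **(F1) Spectral gap [15].** The Langevin diffusion of $\nu$ is reversible. Its semigroup on $L^2(\nu)$ is $e^{-t\mathcal A}$, where $\mathcal A\ge0$ is self-adjoint and $\mathcal A\ge1$ on mean-zero functions. The same holds if $\gamma$ is replaced by a Gaussian of smaller variance.
- **(F2) Concentration [16, 17].** The measure $\nu$ is a $1$-Lipschitz image of $\gamma$. Hence, if $h$ is a $b$-Lipschitz function of independent $q\sim\nu$, $g$, and a Brownian motion with its Cameron–Martin norm, then $\mathbb Ee^{\lambda h}\le e^{\lambda\mathbb Eh+\lambda^2b^2/2}$.
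- **(F3) De Bruijn's identity [15].** For $q\sim\nu$ and $y_u=\sqrt u\,q+\sqrt{1-u}\,g$,
$$\mathrm{KL}(\nu\|\gamma)=\frac12\int_0^1\mathbb E\big\|\mathbb E[\nabla\log f(q)\mid y_u]\big\|^2du .$$
- **(F4) Two constants [18].** Suppose that a holomorphic function is bounded by $M$ on a domain, and by $\epsilon\le M$ on a part of the boundary whose harmonic measure from $z$ is $\omega$. Then its modulus at $z$ is at most $\epsilon^\omega M^{1-\omega}$.

### A.1 Identities

*Proof of Lemma 2.2.* (1) Suppose that the appended tokens have total mass $z$ and output $x$. With $\alpha=Z/(Z+z)$ and $\tilde\alpha=\tilde Z/(\tilde Z+z)$, the output difference is
$$\tilde\alpha(\mu-\tilde\mu)+(\alpha-\tilde\alpha)(\mu-x).$$
The upper bound follows from $|\alpha-\tilde\alpha|\le|Z-\tilde Z|/(Z+\tilde Z)$. Taking $z=0$ gives $e(q)\ge\|\mu-\tilde\mu\|$. Taking $z=Z$ and two opposite unit vectors $x$ gives $2e(q)\ge|Z-\tilde Z|/(Z+\tilde Z)$.

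(2) Let $x=\sum_{j\notin A}p_j(q)$. The mass error at $q$ is $x/(2-x)\in[x/2,x]$, and the output error is at most $2x$.

(3) Fix $q$ and vectors $\|x_j\|\le1$. The average of $p_j(q)x_j/a_j$ over the $M$ draws has mean $\sum_jp_j(q)x_j$. Tokens with $p_j(q)\le sa_j$ contribute variance at most $s/M$, and the others contribute mean deviation at most twice their mass. After averaging over $q$, the mean deviation is at most $\epsilon=2\Pr[\iota>\log s]+\sqrt{s/M}$.

Taking $x_j=1$ and $x_j=v_j$ gives $\mathbb E|\tilde Z/Z-1|\le\epsilon$ and $\mathbb E\|\tilde\mu\tilde Z/Z-\mu\|\le\epsilon$. Since $\|\tilde\mu\|\le1$, the expected mass and output errors are at most $\epsilon$ and $2\epsilon$. ∎

### A.2 Long Keys

Synthetic keys may have any norm. We first show that the long ones can be deleted.

**Lemma A.1.** Let $\mathrm{em}\le e^{-\ell}$, with $\ell$ above an absolute constant. Let $Y$ be the part of $\tilde Z$ that comes from keys with $\|\tilde k_i\|^2>C(L+\log s+\ell)$. Then $\mathbb E[Y/\tilde Z]\le e^{-\ell/2}$, and deleting these keys leaves mass error at most $e^{-\ell/2}$.

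*Proof.* Put $\Lambda=\sqrt{2(\log s+\ell)}$, $b=\sqrt\ell/4$ and $\varphi=b/\Lambda$. Choose $C$ so that every long key has norm at least $48(\sqrt L+2\Lambda)$. Let $\mathcal B$ be the set of $q$ with
$$Y(q)\ge e^{-\ell}Z(q)\qquad\text{and}\qquad\langle q,\tilde k_i\rangle\le\Lambda\|\tilde k_i\|\ \text{ for all }i.$$
The second condition fails with probability at most $e^{-\ell}$.

Let $q'=q\cos\varphi+g\sin\varphi$, which has law $\gamma$. If $q\in\mathcal B$ and a long key has $\langle g,\tilde k_i\rangle\ge b\|\tilde k_i\|$, then
$$\langle q'-q,\tilde k_i\rangle\ge\|\tilde k_i\|\big(b\sin\varphi-\Lambda\varphi^2/2\big)\ge\|\tilde k_i\|\,b\varphi/3\ge2\ell+\ell\sqrt L/\Lambda .$$
Each long key meets the condition on $g$ with the same probability $\rho\ge e^{-\ell/4}$. So with probability at least $\rho/2$, the keys that meet it carry at least a $\rho/2$ share of $Y(q)$.

Along the rotation from $q$ to $q'$, the velocity is a standard Gaussian independent of the position. Since $\|\nabla\log Z\|\le\sqrt L$, Jensen's inequality shows that $\log Z(q')-\log Z(q)$ is sub-Gaussian with variance proxy $\varphi^2L$, as in [19]. It therefore exceeds $\ell\sqrt L/\Lambda$ with probability at most $e^{-\ell}$.

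Thus $Y(q')/Z(q')\ge\rho e^{\ell}/2\ge3$ with probability at least $\gamma(\mathcal B)\rho/2-e^{-\ell}$. By Markov's inequality for the mass error, this event has probability at most $2e^{-\ell}$. Hence $\gamma(\mathcal B)\le6e^{-3\ell/4}$.

Outside a set of probability $9e^{-3\ell/4}$, we now have $Y\le e^{-\ell}Z$ and $\tilde Z\ge Z/3$. Both claims follow, the second because $x\mapsto|x-1|/(x+1)$ is $2$-Lipschitz on $[0,\infty)$. ∎

### A.3 Hints

The lemmas of App. A.3 to A.6 use the following **standing assumptions**: every key of both caches has $\|k\|^2\le n$ with $n\ge1$, and $\mathrm{em}\le e^{-\ell}$ with $0<\ell\le n$. Set
$$\tau=\frac{\ell}{64n},\qquad F=\log(Z+\tilde Z),\qquad\theta=\frac{Z}{Z+\tilde Z},\qquad \nu_k\propto e^{\langle q,k\rangle-F(q)}\gamma(dq).$$
The function $F$ is smooth and convex, with $\|\nabla F\|\le\sqrt n$ and $\nabla^2F\preceq nI$. Also $\mathbb E|2\theta-1|=\mathrm{em}$, so $\theta\in[\frac14,\frac34]$ except with probability $2e^{-\ell}$.

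Let $\pi_j=\mathbb E[\theta p_j]$ and $\tilde\pi_i=\mathbb E[(1-\theta)\tilde p_i]$. These numbers together sum to $1$, and
$$\pi_j\nu_{k_j}=\theta p_j\gamma,\qquad\tilde\pi_i\nu_{\tilde k_i}=(1-\theta)\tilde p_i\gamma.\tag{1}$$
For a function $h$ of the key, write
$$\Delta[h]=\sum_j\pi_jh(k_j)-\sum_i\tilde\pi_ih(\tilde k_i).$$
Under $\mathbb E_k$, the query has law $\nu_k$ and the *hint* is the path $W_r=rk+\sqrt2B_r$, where $B$ is an independent Brownian motion.

**Lemma A.2 (A short hint hides the cache).** Let $|X|\le1$ be a function of $q$, of $(W_r)_{r\le2\tau}$ and of independent randomness, with the same function used for every $k$. Then $|\Delta[\mathbb E_kX]|\le e^{-\ell/16}$.

*Proof.* Given its endpoint, the hint is a Brownian bridge whose law does not depend on $k$. So we may replace it by $y=W_{2\tau}/(2\sqrt\tau)\sim N(\sqrt\tau k,I)$. Let $j$ range over both caches, with $\sigma_j=w_j$ on the original and $\sigma_j=-\tilde w_j$ on the synthetic one. It suffices to bound the $L^1(\gamma\otimes\gamma)$ norm of the signed density
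$$\Xi(q,y)=e^{-F(q)}\sum_j\sigma_j\exp\big(\langle q+\sqrt\tau y,k_j\rangle-\tau\|k_j\|^2/2\big).$$

Write $q=U+\sqrt\tau x$ with independent $U\sim N(0,(1-\tau)I)$ and $x\sim\gamma$, and fix $U$. Define
$$c_j=\sigma_je^{\langle U,k_j\rangle+\tau\|k_j\|^2/2-F(U)},\qquad \xi_t(x)=\sum_jc_je^{\sqrt t\langle x,k_j\rangle-t\|k_j\|^2/2},\qquad R(x)=e^{F(q)-F(U)} .$$
Then
$$2\theta-1=\frac{\xi_\tau(x)}{R(x)},\qquad \Xi=\frac{\xi_{2\tau}\big((x+y)/\sqrt2\big)}{R(x)}.$$

We have $\sum_j|c_j|\le e^{\tau n/2}$, so $\|\xi_{4\tau}\|_2\le e^{5\tau n/2}$. The function $R$ is a convex combination of the functions $e^{\sqrt\tau\langle x,k_j\rangle}$, so $\|R\|_4\le e^{2\tau n}$ and $\|1/R\|_2\le e^{\tau n}$. Put $\epsilon(U)=\mathbb E_x|2\theta-1|$. Since $|2\theta-1|\le1$,
$$\|\xi_\tau\|_2\le\|2\theta-1\|_4\|R\|_4\le\epsilon(U)^{1/4}e^{2\tau n}.$$
The power series
$$\|\xi_t\|_2^2=\sum_{j,j'}c_jc_{j'}e^{t\langle k_j,k_{j'}\rangle}=\sum_{r\ge0}\frac{t^r}{r!}\Big\|\sum_jc_jk_j^{\otimes r}\Big\|^2$$
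has nonnegative coefficients, so Cauchy–Schwarz gives $\|\xi_{2\tau}\|_2^2\le\|\xi_\tau\|_2\|\xi_{4\tau}\|_2$. Therefore
$$\mathbb E_{x,y}|\Xi|\le\|\xi_{2\tau}\|_2\|1/R\|_2\le\epsilon(U)^{1/8}e^{4\tau n}.$$
Averaging over $U$ with Jensen's inequality gives $e^{-\ell/8+4\tau n}=e^{-\ell/16}$. ∎

### A.4 Diffusion

A *run* from $q$, at level $u\in[0,1)$ and of length $t$, draws $y=\sqrt u\,q+\sqrt{1-u}\,g$ and solves
$$dX_r=dW_r-\Big(\nabla F(X_r)+\frac{X_r-\sqrt u\,y}{1-u}\Big)dr,\qquad X_0=q,\quad 0\le r\le t.\tag{2}$$
The run depends on $k$ only through the hint. Under $\mathbb E_k$, the law of $q$ given $y$ has density proportional to
$$\exp\Big(\langle x,k\rangle-F(x)-\frac{\|x-\sqrt u\,y\|^2}{2(1-u)}\Big),$$
and (2) is its Langevin diffusion. So the run is stationary given $y$, and $X_t\sim\nu_k$.

By (F1), the semigroup $e^{-t\mathcal A}$ acts on $L^2$ of the joint law of $(q,y)$ and extends to a holomorphic family of contractions on $\operatorname{Re}t>0$. This lets us pass from short runs to long ones.

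**Lemma A.3.** Let $f$ be holomorphic with $|f|\le1$ on $\operatorname{Re}t>0$, and let $|f|\le\epsilon\le1$ on $(0,t_0]$. Then $|f(T)|\le\epsilon^{t_0/(2T)}$ for every $T\ge t_0$.

*Proof.* The map $t\mapsto\sqrt{t^2-t_0^2}$ sends the half-plane slit along $(0,t_0]$ conformally onto the half-plane, and it sends the slit to $[-it_0,it_0]$. The slit therefore has harmonic measure $\frac2\pi\arcsin(t_0/T)\ge t_0/(2T)$ from $T$. Apply (F4). ∎

### A.5 Output

Write $\nu_k\phi=\int\phi\,d\nu_k$. Define $S:L^2(\pi)\to L^2(\gamma)$ by $Sv=\theta\sum_jp_jv_j$, and likewise $\tilde S\tilde v=(1-\theta)\sum_i\tilde p_i\tilde v_i$. By (1), their adjoints are $(S^*\phi)_j=\nu_{k_j}\phi$ and $(\tilde S^*\phi)_i=\nu_{\tilde k_i}\phi$.

**Lemma A.4.** Let $\delta=2e^{-\ell/(32\sqrt n)}$. Every bounded vector-valued $\phi$ satisfies $\|(SS^*-\tilde S\tilde S^*)\phi\|_1\le\delta\|\phi\|_\infty$.

*Proof.* Let $\|\phi\|_\infty,\|\psi\|_\infty\le1$, and use a run at level $0$. The function
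$$f(t)=\Delta\big[\mathbb E_k\langle\psi(q),\phi(X_t)\rangle\big]$$
extends holomorphically to $\operatorname{Re}t>0$ with $|f|\le1$. Lemma A.2 gives $|f|\le e^{-\ell/16}$ on $(0,2\tau]$. At $T=\ell/(32\sqrt n)\ge2\tau$, Lemma A.3 gives $|f(T)|\le e^{-\ell\tau/(16T)}=e^{-T}$. By the spectral gap, $f(T)$ is within $e^{-T}$ of
$$\Delta[\langle\nu_k\psi,\nu_k\phi\rangle]=\langle\psi,(SS^*-\tilde S\tilde S^*)\phi\rangle .$$
Take the supremum over $\psi$. ∎

*Proof of Theorem 2.4.* For bounded $\ell$, zero values suffice. Otherwise delete the long keys by Lemma A.1 and replace $\ell$ by $\ell/2$. The standing assumptions then hold with $n=C(L+\log s+\ell)$. Take $\delta$ from Lemma A.4. We have $e^{-\ell}\le\delta$, and we may assume $\delta\le1$.

Let $\alpha=\delta^{1/2}$ and $\phi=(SS^*+\alpha)^{-1}Sv$. Since $\|v\|_{L^2(\pi)}\le1$,
$$\|\phi\|_2\le\frac1{2\sqrt\alpha},\qquad Sv-SS^*\phi=\alpha\phi.$$
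Let $\phi'=\phi\,\mathbf 1\{\|\phi\|\le\delta^{-3/4}\}$, so that $\|\phi-\phi'\|_1\le\delta^{3/4}\|\phi\|_2^2\le\delta^{1/4}/4$. Choose the values $\tilde v=\tilde S^*\phi'$, which have norm at most $\delta^{-3/4}$. By (1), $SS^*$ is a contraction on $L^1$, so
$$\|Sv-\tilde S\tilde v\|_1\le\alpha\|\phi\|_2+\|\phi-\phi'\|_1+\delta\|\phi'\|_\infty\le2\delta^{1/4}.$$

Now $Sv-\tilde S\tilde v=(1-\theta)(\mu-\tilde\mu)+(2\theta-1)\mu$. Splitting on whether $\theta\le\frac34$ gives
$$\mathrm{eo}\le4\big(2\delta^{1/4}+e^{-\ell}\big)+2e^{-\ell}\big(1+\delta^{-3/4}\big)\le16\,\delta^{1/4}.$$
Finally, restore the long keys with value zero. By Lemma A.1, this changes $\mathrm{eo}$ by at most $e^{-\ell}\delta^{-3/4}\le\delta^{1/4}$. ∎

### A.6 Ceiling

In this subsection $\ell=\eta n$, where $\eta=1/K$ for a positive integer $K$, so $\tau=\eta/64$. We estimate $\Psi(k)=\mathrm{KL}(\nu_k\|\gamma)$ from runs.

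Perform $K$ runs of length $t$, at levels $u_l=(l-1)/K$ for $l\in[K]$. The first starts from $q$, each later one starts where the previous one ended, and they use consecutive increments of the hint. Define
$$V_l=\frac1t\int_0^t\big(k-\nabla F(X^{(l)}_r)\big)\,dr,\qquad D_t=\frac1{2K}\sum_{l=1}^K\|V_l\|^2 .$$
We always have $\|V_l\|\le2\sqrt n$ and $0\le D_t\le2n$.

**Lemma A.5.** Let $\lambda=c_0\eta^4/\log(2+d/n)$, where $c_0$ is a small absolute constant. For runs of length $t=K$:

1. Every key of either cache has $e^{\lambda(\Psi(k)-2\eta n)}\le\mathbb E_ke^{\lambda D_K}\le e^{\lambda(\Psi(k)+2\eta n)}$.
2. $|\Delta[\mathbb E_ke^{\lambda D_K}]|\le1$.

*Proof of (1).* Let $\mathcal I(u)=\mathbb E_k\|\mathbb E_k[k-\nabla F(q)\mid y_u]\|^2\in[0,4n]$. This is nondecreasing in $u$, since an observation at a lower level can be generated from one at a higher level. By (F3),
$$\Psi(k)-2\eta n\le\frac1{2K}\sum_l\mathcal I(u_l)\le\Psi(k).$$
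Given its $y$, run $l$ is stationary with spectral gap at least $1$, so the conditional variance of $V_l$ is at most $2n/K$. Hence $0\le\mathbb E_k\|V_l\|^2-\mathcal I(u_l)\le2\eta n$, and
$$\Psi(k)-2\eta n\le\mathbb E_kD_K\le\Psi(k)+\eta n.$$
Jensen's inequality gives the lower bound.

For the upper bound, fix a run, write $u=u_l$, and put $\kappa=1/(1-u)\in[1,K]$. Perturb its starting point, its Gaussian $g$ and its Brownian motion by a total norm $\epsilon$. Let $h$ be the perturbation of the Brownian motion, and let $z_r$ be the distance between the two solutions. The vector $y$ moves by at most $\epsilon$, and convexity of $F$ gives
$$z_r'\le-\kappa z_r+\kappa\epsilon+\sqrt2\,\|h'_r\|.$$
Since $z_0\le\epsilon$ and $\int\|h'_r\|^2dr\le\epsilon^2$, it follows that $z_r\le2\epsilon$. Integrating (2) gives
$$V_l=\frac1K\Big(X_K-X_0+\kappa\int_0^K(X_r-\sqrt u\,y)\,dr-\sqrt2B_K\Big).$$
So $V_l$ is $8K$-Lipschitz and $\|V_l\|^2/2$ is $16K\sqrt n$-Lipschitz. Each run starts from law $\nu_k$, so Hölder's inequality and (F2) give
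$$\mathbb E_ke^{\lambda D_K}\le\prod_l\big(\mathbb E_ke^{\lambda\|V_l\|^2/2}\big)^{1/K}\le\exp\big(\lambda\mathbb E_kD_K+128\lambda^2K^2n\big).$$
For small $c_0$ we have $128\lambda K^2\le\eta$, which proves the upper bound.

*Proof of (2).* Let $G(\zeta,t)=\Delta[\mathbb E_ke^{-\zeta D_t}]$. We bound $G$ for small positive $\zeta$ and $t$, then continue in $t$, and then continue in $\zeta$.

*Short runs.* Let $t\le\tau/K$, so that the runs use only the hint on $[0,\tau]$. The $K$ equal increments of the hint on $[\tau,2\tau]$ provide vectors $\sqrt{\tau/(2K)}\,k+g_l$, where the $g_l$ are standard Gaussians independent of each other and of the runs. Since $k-V_l$ is computed from the run, we can form $O_l=\sqrt{\tau/(2K)}\,V_l+g_l$ without knowing $k$. For $b\ge0$,
$$\mathbb E\Big[e^{-b\sum_l\|O_l\|^2}\,\Big|\,\text{runs}\Big]=(1+2b)^{-Kd/2}\exp\Big(-\frac{b\tau}{1+2b}D_t\Big).$$
If $b\le\eta^2n/(32(d+n))$, then $(1+2b)^{Kd/2}\le e^{\eta n/32}$. Lemma A.2 therefore gives
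$$|G(\zeta,t)|\le e^{-\eta n/32}\qquad\text{for }0<t\le\frac{\eta^2}{64}\text{ and }0\le\zeta\le\zeta_0:=\frac{\eta^3n}{4096(d+n)}.$$

*Long runs.* Fix such a $\zeta$. With independent $\omega_l\sim N(0,(\zeta/K)I)$, we have $e^{-\zeta D_t}=\mathbb E_\omega\prod_le^{i\langle\omega_l,V_l\rangle}$. Replace each time average $V_l$ by its average over $m$ equally spaced times. By the Markov property, the expectation of the product becomes $\langle1,P_1(t)\cdots P_K(t)1\rangle_{L^2(\nu_k)}$, where
$$P_l(t)=E_l^*\big(e^{-(t/m)\mathcal A_l}M_l\big)^mE_l .$$
Here $E_l$ is the isometric inclusion of functions of $q$ among functions of $(q,y)$, and $M_l$ multiplies by $e^{i\langle\omega_l,k-\nabla F\rangle/m}$.

Each $P_l(t)$ is a holomorphic family of contractions on $\operatorname{Re}t>0$. As $m\to\infty$, the expectations converge for real $t$ by continuity of the paths. By Vitali's theorem, $G(\zeta,\cdot)$ extends holomorphically to the half-plane with modulus at most $1$. Lemma A.3 now gives
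$$|G(\zeta,K)|\le e^{-\eta^4n/4096}\qquad\text{for }0\le\zeta\le\zeta_0.\tag{3}$$

*Change of sign.* The function $G(\cdot,K)$ is entire and bounded by $e^{2n|\zeta|}$. Put $\zeta_1=\lambda n/(d+n)$, which is at most $\zeta_0$ for small $c_0$, and substitute
$$\zeta=\frac{\zeta_1}{4}\big(2+z+z^{-1}\big).$$
The circle $|z|=1$ maps onto $[0,\zeta_1]$. The point $\zeta=-\lambda$ has a preimage of modulus $\rho\in(1,\,6+4d/n]$, and the circle $|z|=2\rho$ maps into $|\zeta|\le7\lambda$. In the annulus $1<|z|<2\rho$, the inner circle has harmonic measure
$$\frac{\log2}{\log(2\rho)}\ge\frac{\log2}{4\log(2+d/n)}$$
from that preimage. By (3) and (F4),
$$|G(-\lambda,K)|\le\exp\Big(-\frac{c\,\eta^4n}{\log(2+d/n)}+14\lambda n\Big).$$
This is at most $1$ for small $c_0$. ∎

*Proof of Theorem 2.3.* First work under the assumptions of this subsection. By (1), $\tilde\pi_i\nu_{\tilde k_i}\le\gamma$, so $\Psi(\tilde k_i)\le\log(1/\tilde\pi_i)$. Hölder's inequality gives
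$$\sum_i\tilde\pi_ie^{\lambda\Psi(\tilde k_i)}\le\sum_i\tilde\pi_i^{1-\lambda}\le s^\lambda.$$
Lemma A.5 transfers this bound to the original cache:
$$\sum_j\pi_je^{\lambda\Psi(k_j)}\le e^{2\lambda\eta n}\big(1+e^{2\lambda\eta n}s^\lambda\big)\le2s^\lambda e^{4\lambda\eta n}.$$

Let $h_j=\log(d\nu_{k_j}/d\gamma)$. It is $2\sqrt n$-Lipschitz and has mean $\Psi(k_j)$ under $\nu_{k_j}$. By (1) and (F2),
$$\mathbb E\big[\theta(q)e^{\lambda h_J(q)}\big]=\sum_j\pi_j\,\nu_{k_j}e^{\lambda h_j}\le2s^\lambda e^{5\lambda\eta n}.$$
Since $\pi_j\le a_j$, we have $e^{h_J}=\theta p_J/\pi_J\ge\theta e^{\iota}$. Splitting on whether $\theta\ge\frac14$ and using Markov's inequality gives
$$\Pr[\iota>\log(4s)+6\eta n]\le2e^{-\eta n}+8e^{-\lambda\eta n}.\tag{4}$$

Now let $n$ and $\eta$ be as in the theorem. We may assume that $\eta n$ exceeds any fixed constant, since the claim is otherwise trivial. After Lemma A.1, all keys have squared norm at most $n'=C_1n$ for an absolute $C_1\ge1$, and $\mathrm{em}\le e^{-\eta n/2}$.

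Let $\eta'=1/\lceil12C_1/\eta\rceil$. Then $\mathrm{em}\le e^{-\eta'n'}$ and $\log4+6\eta'n'\le\eta n$, so (4) with $n'$ and $\eta'$ proves the first claim. The second follows from Lemma 2.2(3), applied with $se^{\eta n}$ in place of $s$. ∎

### A.7 Exponents

*Proof of Corollary 3.1.* At most $N^R$ tokens have $a_j\ge N^{-R}$. If $R>H$, keeping them gives polynomially small error by Lemma 2.2(2). Conversely, suppose that a forced cache of size $N^R$ has polynomially small error. For every $b>0$,
$$\Pr[a_J<N^{-R-b}]\le2\,\mathrm{err}+N^{-b},$$
so $H\le R$.

Lemma 2.2(3) shows that the other three exponents are at most $I$. Suppose that a synthetic cache of size $N^R$ has $\mathrm{em}\le N^{-b}$. Choose $C'$ such that $n=C'\log N$ is at least $d$, $L$ and $R\log N$. For every fixed $\eta\le\min\{1,b/C'\}$, Theorem 2.3 shows that $\Pr[\iota>(R+C'\eta)\log N]$ is polynomially small. Letting $\eta\to0$ gives $I\le R$. ∎

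**Example A.6 (Forced and free weights).** Take the $N=2^d$ keys $\{\pm\beta\}^d$ with equal weights. By symmetry $a_j=1/N$, so $H=1$. The attention distribution is a product over coordinates, so $\iota$ is a sum of $d$ independent, identically distributed terms that are bounded above. Chernoff's bound and the law of large numbers give
$$I=1-\mathbb E\,h_2\Big(\frac1{1+e^{2\beta g}}\Big),\qquad g\sim N(0,1),$$
where $h_2$ is the binary entropy in bits. This tends to $0$ with $\beta$.

**Example A.7 (Polynomial dimension).** Take $d=N$, equal weights, and $k_j=\sqrt L\,e_j$ with $L=\frac12\log N$. The variance of $Z/\mathbb EZ$ is at most $N^{-1/2}$, so one token with key $0$ has $\mathrm{em}\le N^{-1/4}$. The law of $(q,J)$ is then within $o(1)$ in total variation of the law with $J$ uniform and $q\sim N(k_J,I)$. Hence $\iota=(\frac14+o(1))\log N$ in probability. So Theorem 2.3 cannot be made free of the dimension.

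**Example A.8 (General queries).** Use the keys of Example A.6, but draw $q$ uniformly from $\{\pm1\}^d$. Then $Z$ is constant, so one token has $\mathrm{em}=0$, while $\iota$ grows linearly in $d$. If each value is the sign of the first coordinate of its key, then $\mu(q)=q_1\tanh\beta$, which one token cannot reproduce. So both theorems need a hypothesis on the query law.

## B Related Work

Shi and Gu [1] introduced the comparison of forced and free weights that we follow. Their ceiling is empirical and concerns one known query. DropKV [3] proves an approximation ratio among forced subsets under a cone condition on the values. The biases and the joint objective of mass and output in Definition 2.1 come from Attention Matching [5], and the Gaussian query model comes from [4]. A probabilistic view of eviction is developed in [11].

Coreset and streaming bounds [7–9] concern the worst cache of bounded norm. The closest result is that of Haverbeck et al. [10], who bound the error of reweighting on each head by the spectrum of a response covariance. They show that the bound is attained on constructed families of heads. Theorem 2.3 gives a lower bound on every head in its regime, against arbitrary synthetic keys. We know of no earlier bound of this kind, or of an earlier version of Theorem 2.4.

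Lemma 2.2(3) is the soft-covering argument of Han and Verdú [12], in the importance-sampling form of Chatterjee and Diaconis [13]. For a prescribed output law, the converse in channel resolvability gives the least information over all input laws that produce that output [14]. Here the channel is $k\mapsto\nu_k$, and this minimum includes keys that the head never uses. Theorem 2.3 shows that they cannot lower it.

The law of $(q,k_J)$ is also an entropic transport coupling with potential $\log Z$. Stability results such as [21] start from nearby marginals, whereas we start from nearby potentials and allow distant key sets. Analytic continuation has been used to invert noise in other settings, such as population recovery [20]. We apply it to the running time of a reversible diffusion, and this avoids any loss exponential in $d$ or $L$.

## C Limitations

The lower bound needs a small mass error. Theorem 2.3 is informative once $\eta^5n$ is large compared with $\log(2+d/n)$, and we do not know whether exponent $I$ remains necessary at constant error. The constants and the power $\eta^5$ are not optimized, so they give no numerical certificate at deployed sizes. Factors of $N^{o(1)}$, which matter in practice, may still favor synthetic caches.

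Examples A.7 and A.8 show that some restrictions on the dimension and on the query law are necessary. We do not know whether the bound on logit variance is necessary, or whether every log-concave query law suffices. Finally, we count tokens rather than bits, and we hold the query law fixed, although compressing one layer can change the queries of the next.
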